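# When Do Unlabeled Data Help Prediction with Training-Only Tasks?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many studies record auxiliary tasks on their labeled subjects, deploy a predictor that uses routine covariates only, and hold a large pool of unlabeled covariates. We determine how much this pool can improve the minimax prediction rate when the covariate distribution is unrestricted and the tasks are related to the label in an arbitrary way. Under a regularity condition on the noise, the answer depends on the entropy exponent $\alpha$ of the model for the label and the tasks. If $\alpha\le2$, even exact knowledge of the covariate distribution improves the rate exponent of no model. If $\alpha>2$, improvement is possible, and we find its largest extent for every $\alpha$, every polynomial supervised rate and every pool size, up to logarithmic factors. For example, three binary tasks and an unlabeled pool can together turn $n^{-1/2}$ into $n^{-2/3}$, or $n^{-1}$ into $n^{-2}$, although neither resource alone beats the slower rate. With Gaussian noise of known covariance, the exponent cannot improve at any entropy. The main tool is an inequality showing that repeated measurements on resampled subjects add only second-order information.

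## 1 Introduction

Routine covariates are cheap to collect, whereas labels and the diagnostic tasks that accompany them are expensive. A typical study therefore holds a small cohort with rich records and a large pool in which only covariates are known. The statistical value of that pool is a basic question for the design of the study.

Ye, Zhang and Qu (2026) raise this question for cardiovascular screening. Laboratory and imaging results can be bought for labeled patients, but are missing in the pool and at deployment. Their ALCATRAs framework imputes these tasks in the pool and trains on the resulting surrogate labels. For entropy exponents in $(0,2)$, they give an excess risk bound in which one term carries a factor $(N^U)^{-1/4}$, where $N^U$ is the pool size. They interpret this as an acceleration that labeled-only procedures lack. Other terms of the bound do not depend on $N^U$, however, and an upper bound for one method cannot show that the pool is needed.

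Learning theory suggests the opposite conclusion. Without an assumption linking the covariate distribution to the target, unlabeled data are generally held not to improve minimax rates. The standard arguments do not cover noisy auxiliary tasks, and we show that the conclusion can fail for them.

Let $n$ and $N$ be the numbers of labeled and unlabeled subjects. Suppose the model has entropy exponent $\alpha\in(0,\infty]$, and the best rate that uses the tasks but no unlabeled data is $n^{-a}$. Define

$$
\rho=\min\Big\{1,\frac4{2+\alpha}\Big\},\qquad
b_0=\frac{2a}{2-(\min\{a,1\}-\rho)_+},\qquad
b^*=\begin{cases}\min\{b_0,1\},&a<1,\\ b_0,&a\ge1.\end{cases}
\tag{1}
$$

We make three contributions. First, we prove that no procedure beats the rate $n^{-b^*}+(n+N)^{-a}$ by more than logarithmic factors. For $\alpha\le2$ we have $b^*=a$. The pool therefore gives no polynomial acceleration anywhere in the entropy range assumed for ALCATRAs.

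Second, whenever $b^*>a$, we construct a model with three binary tasks that attains this rate for every $N$. The threshold $\alpha=2$ and the exponent (1) are thus exact. We know of no earlier example in which unlabeled data improve the minimax exponent of an ordinary prediction loss while every covariate distribution is allowed with every conditional law.

Third, we show that the form of the noise matters. For Gaussian records with known covariance, the exponent never improves, whatever the entropy.

Section 2 gives the setting and earlier work. Section 3 describes the constructions, Section 4 states the results, and Section 5 discusses their scope. All proofs are in the Supplementary Materials.

## 2 Background

### 2.1 Notation and Multi-task Setting

A subject has covariates $X\sim\mu$ in a set $\mathcal X$, which we take to be countable to avoid measurability questions. A labeled subject also has a *record* $Z\in\mathbb R^J$. Its first coordinate is the label $Y$, and the others encode the task outcomes. Given $X=x$, the record has law $p_{\theta(x)}$, where $\{p_\vartheta:\vartheta\in\Theta\subseteq[0,1]^J\}$ is a known family indexed by its mean.

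A *model* $\mathcal M$ is any set of functions $\theta:\mathcal X\to\Theta$. It may tie the tasks to the label in any way. The target is the first coordinate of $\theta$, namely $f(x)=\mathbb E(Y\mid X=x)$. With $n$ labeled and $N$ unlabeled independent subjects, the minimax excess risk is

$$
R(n,N)=\inf_{\hat f}\ \sup_{\mu}\ \sup_{\theta\in\mathcal M}\ \mathbb E\int(\hat f-f)^2\,d\mu ,
$$

where $\mu$ ranges over all distributions on $\mathcal X$. We write $R(n,\infty)$ when the procedure is given $\mu$ itself. A known $\mu$ can be sampled and records can be discarded, so

$$
R(n,N)\ge\max\{R(n,\infty),\,R(n+N,0)\}.
\tag{2}
$$

A task-selection policy reveals only part of each record. Lower bounds on $R$ therefore apply to every such policy. For a fixed panel with fixed costs, buying complete records multiplies the labeling budget by a constant, so exponents in $n$ are also exponents in the budget.

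We write $I$ for mutual information and $\mathrm{KL}$ for Kullback–Leibler divergence. The positive constants $c$ and $C$ may change from line to line and never depend on sample sizes.

### 2.2 Related Works: Semi-supervised and Surrogate Learning

Training-only variables are the privileged information of Vapnik and Vashist (2009). Kallus and Mao (2025) and Xia and Wainwright (2024) study surrogates that are also recorded on unlabeled subjects. Here the pool contains covariates only.

For VC classes, the classical minimax lower bounds already hold with $\mu$ known. For regression without tasks, the rates under polynomial entropy can be attained without knowing $\mu$ (Rakhlin, Sridharan and Tsybakov, 2017). Known improvements in rate restrict the pairs $(\mu,f)$ that may occur (Balcan and Blum, 2010; Göpfert et al., 2019). For certain functionals, knowledge of a sampling design can be essential (Robins and Ritov, 1997).

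Another line compares learners at each fixed $\mu$ (Ben-David, Lu and Pál, 2008; Darnstädt, Simon and Szörényi, 2013; Golovnev, Pál and Szörényi, 2019). The closest recent work is that of Dughmi and Pour (2026a,b). They find a tight quadratic sample size gap for a certifiable version of this comparison. Their benchmark varies with $\mu$, whereas both sides of ours are worst cases over $\mu$. Table 1 summarizes the distinctions.

**Table 1.** When unlabeled subjects can improve a minimax prediction rate.

| Setting | Unlabeled subjects reveal | $\mu$ tied to the target | Improvement |
|---|---|---|---|
| VC classification | Covariates | No | No |
| Compatibility models | Covariates | Yes | Possible |
| Surrogate learning | Covariates and tasks | No | Possible |
| This paper | Covariates | No | Possible exactly when $\alpha>2$ |

Our proofs borrow several ideas. Treating a sample and a test point as a population is the leave-one-out device of Haussler, Littlestone and Warmuth (1994). Lemma 3 is an approximate form of the tensorization of less noisy channels (Körner and Marton, 1977; Polyanskiy and Wu, 2017). We pass from information to risk as in Yang and Barron (1999), and compare Gaussian mixtures by moments as in Wu and Yang (2020). The extremal model uses polynomial secret sharing (Shamir, 1979) and collision testing (Goldreich and Ron, 2000). Repeated covariates play a related role in distribution-free inference (Lee and Barber, 2021).

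## 3 Methodology

### 3.1 Replacing the Unlabeled Pool by Resampling

Suppose a procedure performs well with $n$ labeled subjects and known $\mu$. To imitate it at a test point $x$, take $m$ labeled subjects and declare the population to be

$$
\nu_x=\frac1{m+1}\Big(\delta_x+\sum_{i=1}^m\delta_{X_i}\Big).
\tag{3}
$$

This distribution is known. The difficulty is that $n$ draws from it repeat a subject about $n^2/m$ times. Each repeat calls for a fresh noisy record, and only one record per subject is available. Avoiding repeats requires $m$ of order $n^2$.

We instead bound the information that the missing records would add. The excess information in a repeat is controlled by the dependence between records at the same covariate. That dependence is of the order of the *fourth* power of the error in estimating $\theta$, which is about $m^{-\rho}$ on average. The total excess is about $(n^2/m)m^{-\rho}$. With $m$ of order $n$, it stays bounded precisely when $\rho=1$, that is, when $\alpha\le2$.

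### 3.2 A Model with Three Complementary Tasks

Fix $\alpha>2$ and $a>\rho$, and put $\bar a=\min\{a,1\}$. For each *scale* $j\ge1$, let $M=2^j$ and

$$
D=\lceil M^{1-\bar a}\rceil,\quad k=\lceil M^{\bar a}\rceil,\quad
\gamma=\frac{M^{-a/2}}8,\quad \tau=\frac{M^{-\rho/2}}4,\quad
t=\frac{\sqrt k}\tau,\quad \ell=\lceil6k\tau\rceil+6 .
$$

Let $\mathbb F$ be the smallest field of characteristic two with at least $10k^2$ elements. Let $\sigma:\mathbb F\to\{-1,1\}$ take each value equally often. A *curve* is the graph in $\mathbb F^2$ of a polynomial of degree at most $k$ whose coefficient of $u^k$ is $0$ or $1$. Two distinct curves share at most $k$ points.

A covariate is a sequence of blocks, one per scale, all but finitely many of which are zero. Block $j$ is a triple $(i,u,v)\in\{0,\dots,D-1\}\times\mathbb F^2$, and $i$ is called its *cell*.

A member of the model chooses one scale $j$. For each cell $i$ it then chooses a bit $s_i$, a curve $\phi_i$ whose coefficient of $u^k$ is $s_i$, and a polynomial $\psi_i$ of degree less than $\ell$. Given a covariate with $j$th block $(i,u,v)$, the label and tasks are independent Bernoulli variables with means

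$$
\begin{aligned}
Y:&\quad \tfrac12+\gamma s_i, &
W_2:&\quad \tfrac12+\tfrac12(2s_i-1)\,t^{-1/2}\,\mathbb I\{v\ne\phi_i(u)\},\\
W_1:&\quad \tfrac12+\tfrac1{4j}, &
W_3:&\quad \tfrac12+\tfrac12s_i\sqrt\tau\,\sigma(\psi_i(u)).
\end{aligned}
\tag{4}
$$

All means lie in $[1/4,3/4]$, and $\mu$ remains arbitrary.

The first task identifies the scale. If much of a cell lies off its curve, the second task reveals $s_i$. If the cell is spread along the curve, the unlabeled pool identifies the curve and hence $s_i$. Otherwise the cell is concentrated on few points, covariates repeat, and the third task reveals $s_i$.

### 3.3 Decoding a Cell

The following rule uses fresh subjects from the cell at each step. Here $C_1$ is a large absolute constant.

1. Average $2W_2-1$ over $\lceil C_1t\rceil$ labeled subjects. Return $1$ if the average exceeds $0.05\,t^{-1/2}$, and return $0$ if it is below $-0.05\,t^{-1/2}$.
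2. Otherwise take $\lceil C_1k\log|\mathbb F|\rceil$ covariates and list the curves containing at least 85% of them. If there is exactly one, return its coefficient of $u^k$. If there is none, return $0$.
3. Otherwise let $S$ be the intersection of two listed curves. Take $\lceil C_1t\rceil$ labeled subjects. Let $n_z$ of them have $(u,v)=z$, and let $\xi_{z,1},\dots,\xi_{z,n_z}$ be their values of $2W_3-1$. Return $\mathbb I\{T>\tau V/2\}$, where

$$
V=\sum_{z\in S}(n_z-1)_+,\qquad
T=\sum_{z\in S:\,n_z\ge2}\frac1{n_z}\sum_{l\ne l'}\xi_{z,l}\,\xi_{z,l'} .
$$

## 4 Theoretical Results

### 4.1 Comparison of Supervised and Semi-supervised Risks

**Assumption 1 (Regular Noise).** For a constant $\Lambda$ and all $\vartheta,\vartheta'\in\Theta$:

- under $p_\vartheta$, each coordinate of $Z-\vartheta$ is sub-Gaussian with variance proxy $\Lambda$;
- $\chi^2(p_\vartheta\|p_{\vartheta'})\le\Lambda\|\vartheta-\vartheta'\|^2$;
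- the law $p^Y_{\vartheta_1}$ of $Y$ depends only on $\vartheta_1$, and $\chi^2(p^Y_{\vartheta_1}\|p^Y_{\vartheta'_1})\le\Lambda(\vartheta_1-\vartheta_1')^2$.

This holds for Gaussian records with known nonsingular covariance. It also holds for a binary label and categorical tasks whose joint probabilities are bounded away from zero. In that case, let $Z$ list $Y$ and the indicators of all joint outcomes, so that any dependence within a record is allowed.

**Assumption 2 (Entropy Growth).** For every finitely supported distribution $\nu$ and every $\eta\in(0,1]$, the covering numbers satisfy
$$\log\mathcal N(\eta,\mathcal M,L_2(\nu))\le\Lambda\,\eta^{-\alpha}\log(e/\eta).$$
The value $\alpha=\infty$ means that no restriction is imposed.

These assumptions do not determine either risk. The label may be much simpler than the tasks, and the tasks may amplify small differences between label functions. We therefore compare the risks without computing them. Put $r_m=m^{-\rho}\log^4m$.

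**Theorem 1 (Removal of the Unlabeled Pool).** *Under Assumptions 1–2, there are constants $c,C$, depending only on $J,\Lambda,\alpha$, such that the following hold for all $n\ge2$.*

*(a) If $m\ge2n$, then*
$$
R(4m,0)\le C\Big\{\underbrace{R(n,\infty)}_{\text{Known Population}}+\underbrace{(n/m)^2\,r_m}_{\text{Missing Repeats}}+\,e^{-n/4}\Big\}.
$$

*(b) If $m\ge2n$ and $n^2r_m/m\le c$, then for every integer $K\ge2$,*
$$
R(\lceil Cm\log^2K\rceil,0)\le C\{R(n,\infty)+K^{-2}+e^{-n/4}\}.
$$

*(c) For every $m\ge1$,*
$$R(4m,0)\le C\{nR(n,\infty)+(\log n)/m\}.$$

For $\alpha\le2$, part (a) with $m=2n$ gives

$$
R(8n,0)\le C\,R(n,\infty)+C\,\frac{\log^4n}{n}.
$$

Up to a constant and a nearly parametric remainder, eight times as many labeled subjects replace an infinite pool. Part (b) treats risks below $1/n$. Part (c) shows that a pool cannot carry a slower polynomial rate past $1/n$.

### 4.2 The Exact Limit of Acceleration

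**Theorem 2 (Limit of Acceleration).** *Let Assumptions 1–2 hold, and suppose $R(n,0)\ge cn^{-a}$ for all $n$, where $a>0$. There is $C$ such that, for all large $n$ and all $N$,*
$$
R(n,N)\ge(\log n)^{-C}\{n^{-b^*}+(n+N)^{-a}\}.
$$

**Theorem 3 (Attainment with Three Binary Tasks).** *Suppose $b^*>a$, or equivalently $\alpha>2$ and $a>\rho$. The model (4) satisfies Assumptions 1–2 and has the following properties.*

*(a) With tasks but no pool, $R(n,0)\ge cn^{-a}$ for all $n$.*

*(b) With $\mu$ known but no tasks, the minimax risk is also at least $cn^{-a}$.*

*(c) With both resources, for all large $n$ and all $N$,*
$$
R(n,N)\le(\log n)^{C}\{n^{-b^*}+(n+N)^{-a}\}.
$$

In the extremal model, an unlabeled subject is worth as much as a labeled one, up to logarithmic factors, until $N$ reaches $n^{b^*/a}\le n^2$. Beyond that size the rate no longer improves. Table 2 gives examples.

**Table 2.** The best possible exponent $b^*$ with unlabeled data.

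| Supervised exponent | $\alpha=2$ | $\alpha=6$ | $\alpha=\infty$ |
|---|---|---|---|
| $a=1/2$ | $1/2$ | $1/2$ | $2/3$ |
| $a=2/3$ | $2/3$ | $8/11$ | $1$ |
| $a=1$ | $1$ | $4/3$ | $2$ |

### 4.3 Gaussian Tasks

The law of one binary outcome does not reveal the variance of its random mean, and the third task in (4) exploits this. The law of one Gaussian outcome with known noise determines every moment of its random mean. This removes the acceleration.

**Theorem 4 (No Acceleration under Gaussian Noise).** *Let $p_\vartheta$ be Gaussian with mean $\vartheta$ and known nonsingular covariance $\Sigma$. For every $A>0$ there is $C$ such that, for all large $n$ and every model $\mathcal M$,*
$$
R\big(\lceil n^{1+C/\log\log n}\rceil,0\big)\le C\{R(n,\infty)+n^{-A}\}.
$$

## 5 Discussion

Training-only tasks and unlabeled covariates can be complements. Under regular noise, a polynomial gain requires a model beyond the Donsker threshold $\alpha=2$, and its largest size is given by (1). This does not contradict the displayed inequality of Ye, Zhang and Qu, which also assumes localization and norm equivalence. It does show that, in their entropy range and under Assumption 1, the pool cannot improve the distribution-free minimax exponent.

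The results have three limits. First, they concern the worst case over $\mu$, so a pool may still help at a particular $\mu$, in constants, or in computation. Second, labeled subjects are drawn at random, and gains from actively choosing them are a separate matter. Third, Theorem 1 is an existence result, and the model (4) was designed to be extremal. Whether a model in common use shows the same acceleration remains open, as does the case of a growing panel with a cap on tasks per subject.

---

# Supplementary Materials

## S1 Proof of Theorem 1

### S1.1 Preliminaries

All predictions are truncated to $[0,1]$. We use two published results.

**Minimax theorem** (Fan, 1953). Suppose the decision rules form a compact convex set on which every risk function is convex and lower semicontinuous. Then a minimax rule exists, and its risk is the supremum of the Bayes risks over finitely supported priors.

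Our experiments are dominated, because $\mathcal X$ is countable and the $p_\vartheta$ are mutually absolutely continuous. The theorem therefore applies, in the weak* topology, to $[0,1]$-valued rules under squared loss and to randomized rules with finitely many actions.

**Entropy conversion** (Alon et al., 1997; Anthony and Bartlett, 1999, Chapter 12). Let $\mathcal H$ be a class of $[0,1]$-valued functions with fat-shattering dimension $\mathrm{fat}(\eta)$. Then $\mathrm{fat}(\eta)\le C\sup_\nu\log\mathcal N(c\eta,\mathcal H,L_2(\nu))$, with $\nu$ finitely supported. On any $m$ points,
$$\log\mathcal N(\eta,\mathcal H,\ell_\infty)\le C\{1+\mathrm{fat}(\eta/4)\}\log^2(2m/\eta).$$

Fix a finitely supported prior on $(\mu,\theta)$. Draw a *pilot* of $2m$ labeled subjects. Draw $m$ more, with covariates $X_1,\dots,X_m$ and records $\mathbf Z=(Z_1,\dots,Z_m)$.

For $m\ge2n$, put $\lambda=2n/m\le1$. Let $B_i$ consist of $\kappa_i$ fresh records at $X_i$, where the $\kappa_i$ are independent Poisson$(\lambda)$ variables. Write $\mathbf B=(B_1,\dots,B_m)$. These records exist only in the analysis.

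Call a pair of random elements $(\mathcal C,U)$ *admissible* if $\mathcal C$ includes the pilot and $X_1,\dots,X_m$, and $(\mathbf Z,\mathbf B)$ keeps the law just described given $(\theta,\mathcal C,U)$. All mutual informations below are finite because the prior has finite support.

Fix a procedure attaining $R(n,\infty)$, and define $g(x)$ as follows. If $\mathbf B$ contains at least $n$ records, choose $n$ of them in uniformly random order. Run the procedure on them with the population $\nu_x$ of (3), and report its prediction at $x$. Otherwise report $0$.

The following lemmas are proved after the theorem.

**Lemma 1 (Risk of the Resampling Predictor).** *For every $(\mu,\theta)$,*
$$\mathbb E\int(g-f)^2d\mu\le\epsilon_n:=e\,R(n,\infty)+e^{-n/4}.$$

**Lemma 2 (Fourth-Moment Estimation).** *There is an estimator $\hat\theta$, based on the pilot, with $\mathbb E\int\|\hat\theta-\theta\|^4d\mu\le Cr_m$ for every $(\mu,\theta)$.*

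**Lemma 3 (Information in Repeated Records).** *For every admissible $(\mathcal C,U)$,*
$$
I(U;\mathbf B\mid\mathcal C)\le I(U;\mathbf Z\mid\mathcal C)+Cn^2r_m/m .
$$

**Lemma 4 (From Information to Risk).** *Let $m\ge1$, and draw $m$ further subjects $(X'_i,Y'_i)$. Let $U=(Y'_1,\dots,Y'_m)$, and let $\mathcal C$ consist of the pilot and all $X_i$ and $X'_i$. Let $\mathbf E$ be any data independent of $U$ given $(\theta,\mathcal C)$. Suppose each $f(X'_i)$ can be predicted from $(\mathcal C,\mathbf E)$ with mean squared error at most $\epsilon$, and*
$$I(U;\mathbf E\mid\mathcal C)\le I(U;\mathbf Z\mid\mathcal C)+\Delta .$$
*Then the Bayes risk with $4m$ labeled and no unlabeled subjects is at most $C(\epsilon+\Delta/m)$.*

### S1.2 Assembling the Bounds

**Part (a).** Apply Lemma 4 with $\mathbf E=\mathbf B$. Lemma 1 gives $\epsilon=\epsilon_n$, and Lemma 3 gives $\Delta=Cn^2r_m/m$. The resulting bound holds for every finitely supported prior, so the minimax theorem proves (a).

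**Part (b).** Fix $x$, and put $\delta^2(\mu,\theta,x)=\mathbb E_{\mu,\theta}\{g(x)-f(x)\}^2$. Let $U$ be the set of points of the grid $\{0,1/K,\dots,1\}$ within $10\delta+1/K$ of $f(x)$. This is an interval of the grid determined by $(\mu,\theta)$, so its entropy is at most $2\log(K+1)$. Let $\tilde g$ be $g(x)$ rounded to the grid. By Markov's inequality, $\tilde g\in U$ with probability at least $0.99$.

Draw $\lceil200\log(K+1)\rceil$ batches of $3m$ labeled subjects. Each batch consists of a pilot and $m$ more subjects. By the chain rule, some batch has information at most $0.01$ about $U$ given the collection $\mathcal P$ of earlier batches. Form $\mathbf B$ and $\tilde g$ from that batch, and let $\mathcal C$ consist of $\mathcal P$, its pilot and its covariates. For small enough $c$, Lemma 3 gives

$$
I(U;\tilde g\mid\mathcal P)\le I(U;\mathcal C,\mathbf B\mid\mathcal P)\le I(U;\mathcal C,\mathbf Z\mid\mathcal P)+0.01\le0.02 .
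$$

Now draw a grid point from the conditional law of $\tilde g$ given $\mathcal P$. This rule uses only the prior and actual data. By Pinsker's inequality, its output lies in $U$ with probability at least $0.99-0.1$.

The minimax theorem yields one randomized rule with success probability at least $0.89$ for every $(\mu,\theta)$. Since $U$ is an interval, the median $\hat f(x)$ of $C\log K$ independent runs lies in $U$ except with probability $K^{-2}$. Hence

$$\mathbb E\{\hat f(x)-f(x)\}^2\le200\,\delta^2(\mu,\theta,x)+3K^{-2}.$$

Do this for every $x$ with the same $Cm\log^2K$ subjects. Integrating over $\mu$ and applying Lemma 1 proves (b).

**Part (c).** Fix $x_*\in\mathcal X$, and let $\mathbf E$ be $n$ fresh records at $x_*$. To predict at $x$, run the optimal procedure on $\mathbf E$ with population $(n\delta_{x_*}+\delta_x)/(n+1)$. Under this population, all $n$ draws equal $x_*$ with probability at least $1/e$, and $x$ has mass at least $1/(n+1)$. The prediction therefore has mean squared error at most $e(n+1)R(n,\infty)$.

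Let $\bar P$ be the uniform mixture of $p_\vartheta^{\otimes n}$ over a minimal $n^{-1/2}$-net of $\Theta$. By Assumption 1,

$$
I(U;\mathbf E\mid\mathcal C)\le I(\theta;\mathbf E\mid\mathcal C)\le\sup_\vartheta\mathrm{KL}(p_\vartheta^{\otimes n}\|\bar P)\le C\log n+\Lambda .
$$

Lemma 4 and the minimax theorem prove (c). ∎

### S1.3 Proof of Lemma 1

Let $X_0\sim\mu$ be the test point. Give it $\kappa_0\sim\mathrm{Poisson}(\lambda)$ records too, and draw the $n$ records from all $m+1$ subjects. Conditional on the covariates and on a total count of at least $n$, this is an independent labeled sample from $\nu_{X_0}$.

The construction is symmetric in $X_0,\dots,X_m$. On the event that the total is at least $n$, the expected loss at $X_0$ thus equals the expected loss averaged over $\nu_{X_0}$. This is at most $R(n,\infty)$.

Conditioning on $\kappa_0=0$ recovers $g$ and multiplies the bound by at most $e^\lambda\le e$. Finally, $\Pr\{\mathrm{Poisson}(2n)<n\}\le e^{-n/4}$. ∎

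### S1.4 Proof of Lemma 2

The case $\alpha=\infty$ is trivial. Otherwise we estimate each coordinate separately, and here write $\theta$ and $Z$ for one coordinate. Number the pilot subjects $1,\dots,2m$, and write $\theta_i$ for the value at subject $i$. We use all their covariates, but only the records in $O=\{1,\dots,m\}$.

For each dyadic $\eta\in[1/m,1]$, choose a minimal $\ell_\infty$ $\eta$-net of the class on the pilot covariates, depending only on their unordered set. Its log-size is at most $C\eta^{-\alpha}\log^3m$ by the entropy conversion. Let $\mathcal S_\eta$ consist of the sets $\{i:w_i-w'_i>3\eta\}$ for net points $w,w'$.

Put $h_\eta=C'\eta^{-\alpha}\log^3m$ with $C'$ large. With probability at least $1-1/m$, for all $\eta$ and all $S\in\mathcal S_\eta$,

$$
\Big|\sum_{i\in S\cap O}(Z_i-\theta_i)\Big|\le\sqrt{|S|h_\eta},
\qquad\text{and}\qquad
|S\cap O|\ge|S|/4\ \text{ if }|S|\ge h_\eta .
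\tag{5}
$$

The first statement follows from the sub-Gaussian tail and a union bound. For the second, swap the covariates of subjects $i$ and $m+i$ independently at random, which preserves their joint law. Hoeffding's inequality bounds the failure probability for each set by $e^{-|S|/8}$, and a union bound applies again.

Let $\hat\theta$ be a member of the class satisfying the first inequalities in (5), if one exists. Suppose (5) holds, and form $S$ from the net points nearest to $\hat\theta$ and $\theta$. Then $\hat\theta_i-\theta_i>\eta$ on $S$, and $S$ contains every $i$ with $\hat\theta_i-\theta_i>5\eta$. Thus $\eta|S\cap O|\le2\sqrt{|S|h_\eta}$, which gives $|S|\le64h_\eta/\eta^2$. The same holds with the sign reversed. Summing over dyadic levels,

$$
\frac1m\sum_{i=1}^{2m}|\hat\theta_i-\theta_i|^4
\le\frac C{m^4}+C\sum_\eta\eta^4\min\Big\{1,\frac{\log^3m}{m\,\eta^{2+\alpha}}\Big\}\le Cr_m .
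$$

The last step uses $\min\{1,y\}\le y^\rho$ and $(2+\alpha)\rho\le4$. The failure event adds $C/m$ in expectation.

To predict at a new covariate, substitute it for the covariate of a uniformly chosen subject outside $O$. The expected fourth-power error is then at most $Cr_m$. Averaging over the choice gives a deterministic estimator with the same bound. ∎

### S1.5 Proof of Lemma 3

Replace the $B_i$ by the $Z_i$ one at a time. With $\mathcal G_i=(\mathcal C,Z_1,\dots,Z_{i-1},B_{i+1},\dots,B_m)$, the chain rule gives

$$
I(U;\mathbf B\mid\mathcal C)-I(U;\mathbf Z\mid\mathcal C)
=\sum_{i=1}^m\{I(U;B_i\mid\mathcal G_i)-I(U;Z_i\mid\mathcal G_i)\}.
\tag{6}
$$

Fix $i$. Let $\pi$ and $\pi'$ be the conditional laws of $\theta(X_i)$ given $(\mathcal G_i,U)$ and given $\mathcal G_i$, respectively. Put $P_l=\int p_\vartheta^{\otimes l}d\pi$ and $P'_l=\int p_\vartheta^{\otimes l}d\pi'$. The count $\kappa=\kappa_i$ is independent of $(\theta,\mathcal G_i,U)$, so

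$$
I(U;B_i\mid\mathcal G_i)=\mathbb E\,\mathrm{KL}(P_\kappa\|P'_\kappa),\qquad
I(U;Z_i\mid\mathcal G_i)=\mathbb E\,\mathrm{KL}(P_1\|P'_1).
\tag{7}
$$

Replacing the conditional marginal $P'_\kappa$ by $(P'_1)^{\otimes\kappa}$ can only increase the first expectation. Every one-record marginal of $P_\kappa$ is $P_1$. Therefore

$$
I(U;B_i\mid\mathcal G_i)\le\lambda\,I(U;Z_i\mid\mathcal G_i)+\mathbb E\,\mathrm{KL}(P_\kappa\|P_1^{\otimes\kappa}).
\tag{8}
$$

To bound the last term, fix $\pi$ and let $v$ be the trace of its covariance. For independent $\vartheta,\vartheta'\sim\pi$, define in terms of densities

$$G=\int\frac{(p_\vartheta-P_1)(p_{\vartheta'}-P_1)}{P_1}.$$

Then $\mathbb E_\pi G=0$. By convexity, $\chi^2(p_\vartheta\|P_1)\le\Lambda\int\|\vartheta-\vartheta''\|^2d\pi(\vartheta'')$. The Cauchy–Schwarz inequality now gives $|G|\le\Lambda J$ and $\mathbb E_\pi G^2\le4\Lambda^2v^2$. Moreover,

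$$\mathrm{KL}(P_l\|P_1^{\otimes l})\le\chi^2(P_l\|P_1^{\otimes l})=\mathbb E_\pi(1+G)^l-1 .$$

Averaging over the Poisson count bounds this by

$$
\mathbb E_\pi\{e^{\lambda G}-1-\lambda G\}\le C\lambda^2v^2 .
$$

The estimate $\hat\theta(X_i)$ is $\mathcal G_i$-measurable. Hence $v\le\mathbb E\{\|\hat\theta(X_i)-\theta(X_i)\|^2\mid\mathcal G_i,U\}$, and Jensen's inequality and Lemma 2 give $\mathbb Ev^2\le Cr_m$. Since $\lambda\le1$, (8) bounds each summand of (6) by $C\lambda^2r_m$. The sum is at most $Cn^2r_m/m$. ∎

### S1.6 Proof of Lemma 4

Let $\mathcal G$ include $X'_i$, and suppose $Y'_i$ has law $p^Y_{f(X'_i)}$ given $(\theta,\mathcal G)$. We claim that

$$
c\,\mathbb E\operatorname{Var}\{f(X'_i)\mid\mathcal G\}\le I(Y'_i;\theta\mid\mathcal G)\le2\Lambda\,\mathbb E\operatorname{Var}\{f(X'_i)\mid\mathcal G\}.
\tag{9}
$$

The information is the expected divergence of $p^Y_{f(X'_i)}$ from the predictive law given $\mathcal G$. Convexity and Assumption 1 give the upper bound. The predictive law is sub-Gaussian with proxy $\Lambda+1/4$. By the Donsker–Varadhan formula, the divergence is at least the squared difference of means divided by $2\Lambda+1/2$. This gives the lower bound.

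By conditional independence, $I(U;\theta\mid\mathcal C,\mathbf E)=I(U;\theta\mid\mathcal C)-I(U;\mathbf E\mid\mathcal C)$, and likewise for $\mathbf Z$. The chain rule and the upper bound in (9) yield

$$
I(U;\theta\mid\mathcal C,\mathbf Z)\le I(U;\theta\mid\mathcal C,\mathbf E)+\Delta\le2\Lambda m\epsilon+\Delta .
$$

Expand the left side by the chain rule. Its $i$th term conditions on $X'_i$ and on data from fewer than $4m$ other subjects. By (9), each of the $m$ terms is at least $c$ times the Bayes risk with $4m$ labeled subjects. ∎

## S2 Proof of Theorem 2

By (2), it suffices to show $R(n,\infty)\ge n^{-b^*}(\log n)^{-C}$. Take $m=\lceil n^{b_0/a}\log^5n\rceil$. Since $2a/b_0\ge1$, we have $n^2\le m^{2a/b_0}/\log^5n$.

Suppose $a<1$. Then

$$(n/m)^2r_m\le m^{-\max\{a,\rho\}}\,\frac{\log^4m}{\log^5n}=o(m^{-a}).$$

Theorem 1(a) gives $R(n,\infty)\ge cm^{-a}\ge n^{-b_0}(\log n)^{-C}$. Next apply Theorem 1(c) with $m'=\lceil(\log n)^{2/(1-a)}\rceil$. Since $(\log n)/m'=o(m'^{-a})$, it gives $R(n,\infty)\ge n^{-1}(\log n)^{-C}$. The larger of the two bounds has exponent $b^*$.

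Suppose $a\ge1$. Then $2a/b_0=1+\rho$, so $n^2r_m/m\to0$. Theorem 1(b) with $K=\lceil m^a\rceil$ gives $R(n,\infty)\ge c(m\log^2m)^{-a}\ge n^{-b_0}(\log n)^{-C}$. ∎

## S3 Proof of Theorem 3

**Part 1: The assumptions.** Assumption 1 holds for four independent Bernoulli variables with means in $[1/4,3/4]$. For Assumption 2, let $\alpha<\infty$, so that $\alpha\rho=4-2\rho$. It suffices to cover each coordinate class in the supremum norm.

The means of $W_1$ are constants and have entropy $O(\log(e/\eta))$. At scale $j$, each other coordinate lies within $CM^{-\beta}$ of $1/2$ and ranges over at most $\exp(CM^\omega\log M)$ functions, with the following exponents.

| Coordinate | $\beta$ | $\omega$ |
|---|---|---|
| $Y$ | $a/2$ | $1-\bar a$ |
| $W_2$ | $(\bar a+\rho)/4$ | $1$ |
| $W_3$ | $\rho/4$ | $1-\rho/2$ |

In the first two rows, $\alpha\beta\ge\alpha\rho/2=2-\rho\ge\omega$. In the last row, $\alpha\beta=\omega$. The constant $1/2$ covers all scales with $CM^{-\beta}\le\eta$. The remaining scales contribute entropy at most $C\eta^{-\omega/\beta}\log(e/\eta)\le C\eta^{-\alpha}\log(e/\eta)$.

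**Part 2: Either resource alone.** Choose the smallest scale with $M\ge4n$. Draw the bits, the lower coefficients of the curves and the polynomials $\psi_i$ independently and uniformly. Under $\mu$, let $i$ and $u$ be independent and uniform, let $v=\phi_i(u)$, and let all other blocks be zero.

Condition on the values $(i,u)$ of the sample and the test point, and on the parameters of all cells other than the test cell. Since $kD\ge4n$ and $|\mathbb F|\ge10k^2$, with probability at least $1-1/4-1/20$ the test cell contains at most $k$ of these points, test point included, and their values of $u$ are distinct. On this event, compare the data under $s_i=0$ and $s_i=1$.

By polynomial interpolation, the values of $v$ are independent and uniform in both cases. The laws of $W_1$ and $W_2$ do not depend on $s_i$. The outcomes $W_3$ are uniform when $s_i=0$. When $s_i=1$, the signs $\sigma(\psi_i(u))$ are $\ell$-wise independent and unbiased. Parseval's identity on the cube bounds the $\chi^2$ divergence of these outcomes from uniform by

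$$
\sum_{d>\ell}\binom kd\tau^d\le\sum_{d>\ell}\Big(\frac{ek\tau}d\Big)^d\le2^{-\ell}\le\frac1{64}.
$$

For the labels, the divergence is at most $(1+4\gamma^2)^k-1\le e^{1/8}-1$. These groups of variables are independent given $s_i$. Total variation is at most $\frac12\sqrt{\chi^2}$, so the two laws are within total variation $1/4$.

The conditional Bayes error is therefore at least $3\gamma^2/16\ge cn^{-a}$, which proves (a). For (b), fix $\mu$ to be uniform over cells with $u=v=0$, and repeat the argument with the labels alone.

**Part 3: Decoding one cell.** We show that the rule of Section 3.3 errs with probability at most $1/4$, for every distribution of $(u,v)$ in the cell. Each high-probability statement below holds with probability tending to one as $C_1\to\infty$, uniformly in all other parameters.

Let $w$ be the mass off the true curve. With high probability, the average in Step 1 is within $0.05\,t^{-1/2}$ of $(2s_i-1)wt^{-1/2}$. Any answer returned there is then correct, and if none is returned, $w\le0.1$.

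There are $2|\mathbb F|^k$ curves. By Hoeffding's inequality, with high probability Step 2 estimates all their masses within $0.05$. The true curve is then listed, so a unique listed curve gives the right bit. If two are listed, both have mass at least $0.8$. Their intersection $S$ has at most $k$ points and mass at least $0.6$.

In Step 3, the number $t'$ of subjects in $S$ is at least $C_1t/2$ with high probability. Condition on $t'$. If $\nu$ is the conditional distribution on $S$, then $\mathbb EV=\sum_z\{t'\nu_z-1+(1-\nu_z)^{t'}\}$. By convexity this is smallest for the uniform distribution on $k$ points, so

$$
\mathbb EV\ge\sum_{l=0}^{t'-1}\{1-(1-1/k)^l\}\ge\tfrac18\min\{t',\,t'^2/k\}.
$$

Deleting a subject changes $V$ by one if its point is repeated, and by zero otherwise. At most $2V$ subjects have repeated points, so the Efron–Stein inequality gives $\operatorname{Var}V\le2\,\mathbb EV$. Hence, for any fixed $A$, with high probability

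$$V\ge\min\{A\sqrt k/\tau,\ A^2/\tau^2\}.$$

Let $V_0$ be the number of $z\in S$ with $n_z\ge2$. On this event $1\le V_0\le\min\{k,V\}$, and so $\tau V\ge A\sqrt{V_0}$.

Given the counts, $\mathbb ET=s_i\tau V$. The inner sum of $T$ at $z$ has variance at most $2n_z(n_z-1)+4n_z(n_z-1)(n_z-2)\tau$. Thus $\operatorname{Var}T\le2V_0+4\tau V$. By Chebyshev's inequality, Step 3 errs with conditional probability at most $8/A^2+16/A$. Choosing $A$ and then $C_1$ large proves the claim.

**Part 4: The overall risk.** Put $j_n=\lceil2\log_2n\rceil$. The average of $W_1$ is within $n^{-1/3}$ of its mean except with probability $2e^{-2n^{1/3}}$. For large $n$, it therefore either identifies $j$ or shows that $j>j_n$. In the latter case predict $1/2$, with loss at most $\gamma^2\le n^{-2a}\le n^{-b^*}$.

Otherwise, keep half of the labeled subjects for Steps 1 and 3, and add the covariates of the other half to the pool. In each cell, let $\hat s_i$ be the majority of $\lceil C\log n\rceil$ independent runs of the decoding rule, or $0$ if the cell has too little data. Predict $\frac12+\gamma\hat s_i$.

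Since $\log|\mathbb F|\le C\log n$, Chernoff's inequality and Part 3 show that any cell of mass at least

$$
w_0=C\log^2n\,\Big(\frac tn+\frac k{n+N}\Big)
$$

is decoded correctly except with probability $n^{-b^*}$. It remains to bound the loss on lighter cells. Note that $Dt\le CM^{a/b_0}$ and $Dk\le CM$.

If $a<1$, that loss is at most

$$
\gamma^2\min\{1,Dw_0\}\le C\log^2n\cdot M^{-a}\Big\{\Big(\frac{M^{a/b_0}}n\Big)^{b^*}+\Big(\frac M{n+N}\Big)^{a}\Big\}
\le C\log^2n\,\{n^{-b^*}+(n+N)^{-a}\}.
$$

Here we used $b^*\le\min\{1,b_0\}$ and the inequality $\min\{1,y\}\le y^\beta$ for $\beta\in[0,1]$.

If $a\ge1$, there is one cell, of mass one. It is light only if $M^{a/b_0}\ge cn/\log^2n$ or $M\ge c(n+N)/\log^2n$. In either case the loss $\gamma^2\le M^{-a}$ satisfies the bound in (c). ∎

## S4 Proof of Theorem 4

We sharpen the bound on (7). Transform the records by $\Sigma^{-1/2}$, and let $\Gamma$ bound the squared diameter of the transformed mean set. Fix $\pi,\pi'$, and translate so that $\pi'$ has mean zero. All means then have squared norm at most $\Gamma$.

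Identify $P_l$ and $P'_l$ with their densities relative to standard Gaussian measure, and take all function norms under that measure. Put

$$u_d=\frac{\|\mathbb E_\pi\vartheta^{\otimes d}-\mathbb E_{\pi'}\vartheta^{\otimes d}\|^2}{d!}\le\frac{4\Gamma^d}{d!}.$$

The densities of $l$ records with means $\vartheta$ and $\vartheta'$ have inner product $e^{l\langle\vartheta,\vartheta'\rangle}$. Thus $\|P_l-P'_l\|_2^2=\sum_dl^du_d$. Jensen's inequality gives $P'_l\ge e^{-l\Gamma/2}$, so

$$
\mathrm{KL}(P_l\|P'_l)\le e^{l\Gamma/2}\sum_dl^du_d .
\tag{10}
$$

Let $h$ be the projection of $P_1-P'_1$ onto polynomials of degree at most $L$. The Hermite expansion gives $\|h\|_2^2=\sum_{d\le L}u_d$. Gaussian hypercontractivity states that $\|h\|_4\le3^{L/2}\|h\|_2$ for every such polynomial (O'Donnell, 2014, Chapters 9 and 11). Also $\|P_1\|_2,\|P'_1\|_2\le e^{\Gamma/2}$.

Factor $P_1-P'_1$ as a difference of squares and apply the Cauchy–Schwarz inequality twice:

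$$
\|h\|_2^4=\langle h,P_1-P'_1\rangle^2
\le\big\|\sqrt{P_1}-\sqrt{P'_1}\big\|_2^2\cdot2\langle h^2,P_1+P'_1\rangle
\le\mathrm{KL}(P_1\|P'_1)\cdot4e^{\Gamma/2}3^L\|h\|_2^2 .
$$

Split (10) at $d=L$, and use $\sum_{d\ge L}y^d/d!\le y^Le^y/L!$. For $l\ge1$ this gives

$$
\mathrm{KL}(P_l\|P'_l)\le4e^{2l\Gamma}l^L\{3^L\,\mathrm{KL}(P_1\|P'_1)+\Gamma^L/L!\}.
$$

Take $m=\lceil2ne^{2L}\rceil$, so that $\lambda\le e^{-2L}$. Since $l^L\le e^{(l-1)L}$, for all $L$ large in terms of $\Gamma$,

$$
\sum_{l\ge1}\frac{\lambda^l}{l!}\,4e^{2l\Gamma}l^L\le4e^{-L}\{\exp(e^{2\Gamma-L})-1\}\le3^{-L}.
$$

By (7), each summand of (6) is now at most $\Gamma^L/L!$. Lemmas 1 and 4 do not use Assumption 2. Together with the minimax theorem they give

$$R(4m,0)\le C\{R(n,\infty)+\Gamma^L/L!+e^{-n/4}\}.$$

Choose $L=\lceil2A\log n/\log\log n\rceil$. For large $n$, we have $\Gamma^L/L!\le n^{-A}$ and $4m\le n^{1+C/\log\log n}$. ∎
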